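# On the breakdown point of robust PCA with oblivious outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $\mu$-incoherent $n\times n$ matrix $L$ of rank $r$ from a random $p$ fraction of the entries of $L+N$. The entries of $N$ are independent and symmetric, and each is small only with probability $\alpha$, which may tend to zero.

We determine the threshold for this problem up to absolute constants: it is $\alpha^2p\asymp \mu r\log(n)/n$. Below the threshold no estimator has bounded error. We prove this with the lattice noise that Chen and d'Orsi used against regression designs that are not well-spread. Above the threshold, principal component pursuit recovers $L$ exactly from noiseless inliers. The earlier guarantee had $\log^6 n$ in place of $\log n$.

We also prove stability down to the threshold, with no dependence on the magnitude or the condition number of $L$. For noisy inliers we obtain the minimax mean absolute error. For fully observed matrices with an additional adversarial perturbation, we replace the factor $n$ in the Frobenius bound of Zhou, Li, Wright, Candès and Ma by a factor independent of the dimension.

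## 1 Introduction

A low-rank matrix can be separated from entrywise corruptions only if its singular vectors are not concentrated on few coordinates. Incoherence quantifies this requirement.

**Definition 1.1 (Incoherence [CR09, CLMW11]).** Let $L\in\mathbb R^{n\times n}$ have rank $r\ge1$ and compact singular value decomposition $U\Sigma V^\top$. It is $(\mu_0,\mu_1)$-incoherent if, for all $i,j$,
$$\|U^\top e_i\|_2^2\le\frac{\mu_0r}{n},\qquad \|V^\top e_j\|_2^2\le\frac{\mu_0r}{n},\qquad (UV^\top)_{ij}^2\le\frac{\mu_1r}{n^2}.$$
It is $\mu$-incoherent if it is $(\mu,\mu)$-incoherent.

**Robust PCA.** When corruptions have random signs, recovery can survive the loss of almost all entries. We use the noise model of [dLN+21] and also allow missing entries.

**Problem 1.2 (Robust PCA with oblivious outliers).** Let $\alpha,p\in(0,1]$ and $\zeta\ge0$. The matrix $N$ has independent, symmetrically distributed entries with $\mathbb P(|N_{ij}|\le\zeta)\ge\alpha$. Independently of $N$, each position is placed in a set $\Omega$ independently with probability $p$. Given $\Omega$ and the entries of $Y=L+N$ in $\Omega$, estimate $L$.

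The laws of the $N_{ij}$ are unknown, may differ, and need not have moments.

For $\zeta=0$ the standard algorithm is *principal component pursuit* [CSPW11, CLMW11], which minimizes a combination of the nuclear norm and the entrywise $\ell_1$ norm. Candès, Li, Ma and Wright [CLMW11] proved exact recovery for $r\lesssim n/(\mu\log^2n)$ and a small constant fraction of outliers. Ganesh et al. [GWL+10] allowed any constant $\alpha>0$. Li [Li13] allowed $p\gtrsim\mu r\log^2(n)/n$ when $\alpha$ is close to one. For vanishing $\alpha$, the best guarantee known to us is due to Chen, Jalali, Sanghavi and Caramanis [CJSC13] and requires $\alpha^2p\gtrsim\mu r\log^6(n)/n$.

The general necessary conditions are weaker. Matrix completion forces $\alpha p\gtrsim\mu r\log(n)/n$ [CT10], and [dLN+21] shows that $\alpha^2\gtrsim r/n$ is needed when $p=1$. Matching bounds are known for special discrete classes, such as rank-one sign matrices and cluster matrices [ABBS14, CX16].

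With noise, the known guarantees fall into four groups.

- Zhou et al. [ZLW+10] show that an additional perturbation $Z$ causes Frobenius error $O(n\|Z\|_F)$. Their experiments suggest that the factor $n$ is unnecessary.
- The bounds of [KLT17, dLN+21] need no incoherence, but grow with the largest entry of $L$. They do not vanish with the noise level.
- Deterministic analyses such as [HKZ11] tolerate only a small fraction of outliers per row, and this fraction decreases with $\mu r$.
- Chen, Fan, Ma and Yan [CFMY21] obtain near-optimal errors for sub-Gaussian inliers and a small constant fraction of outliers, when the rank and the condition number are bounded. They leave the dependence on these two parameters open.

This leaves the following question.

> *What is the smallest fraction of inliers at which an incoherent matrix can be recovered? Is recovery stable all the way down to that fraction?*

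### 1.1 Results

**Impossibility below the threshold.** Our first theorem rules out every finite error bound, even when the inliers are exact.

**Theorem 1.3 (Lower bound).** Let $\mu\ge36$, $\mu r\le n$, $\alpha\le1/2$ and
$$\alpha^2p\le\frac{\mu r\log n}{400\,n}.$$
For every $\gamma>0$ there exist

1. a distribution over $\mu$-incoherent matrices $L$ of rank $r$, and
2. a symmetric distribution for the i.i.d. entries of $N$, with mass $\alpha$ at zero,

such that every estimator $\hat L$ satisfies $\|\hat L-L\|_{\max}\ge\gamma$ with probability at least $1/2$.

**Exact recovery above the threshold.** For $\tau>0$ let $h_\tau$ be the Huber function, equal to $t^2/(2\tau)$ for $|t|\le\tau$ and to $|t|-\tau/2$ otherwise. Let $h_0(t)=|t|$. We analyze the convex program
$$\hat L\in\arg\min_X\ \sum_{(i,j)\in\Omega}h_{2\zeta}(Y_{ij}-X_{ij})+\lambda\|X\|_*. \tag{1.1}$$
For $\zeta=0$ this is principal component pursuit. In the next three theorems, $L$ is a fixed $(\mu_0,\mu_1)$-incoherent matrix of rank $r$, the numbers $C$ and $K$ are suitable absolute constants, and
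$$\alpha^2p\ge C\,\frac{(\mu_0\log n+\mu_1)\,r}{n}. \tag{1.2}$$
Unless stated otherwise, $\lambda=4K\sqrt{np}$. Each conclusion holds for every minimizer with probability at least $1-n^{-10}$.

**Theorem 1.4 (Exact recovery).** If $\zeta=0$, then $\hat L=L$. The same is true if each entry is instead corrupted independently with probability at most $(1-\alpha)/2$, and an adversary who sees everything chooses the corrupted values.

Theorems 1.3 and 1.4 match up to a constant, jointly in $n,r,\mu,\alpha$ and $p$. Some condition involving $\mu_1$ is unavoidable for efficient algorithms under the planted clique conjecture [Che15]. For matrix completion without outliers, guarantees free of $\mu_1$ are available [Che15, DC20].

**Stability above the threshold.** We now let an adversary add a further matrix $Z$, which may depend on $L$, $N$ and $\Omega$. Thus $Y=L+N+Z$. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

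**Theorem 1.5 (Optimal error).**

1. If $Z=0$, then
$$\frac1{n^2}\|\hat L-L\|_1\lesssim\frac\zeta\alpha\sqrt{\frac r{np}}\qquad\text{and}\qquad\sum_{i,j}\min\{(\hat L-L)_{ij}^2,\zeta^2\}\lesssim\frac{\zeta^2rn}{\alpha^2p}.$$
2. If $\zeta=0$, then $\|\hat L-L\|_1\le64\|Z_\Omega\|_1/(\alpha p)$ for every $Z$.

These bounds contain no logarithm, no incoherence parameter and no singular value of $L$. Both $\ell_1$ bounds are optimal up to constants, the first for $\alpha\le 1/2$ (Theorem 4.3 and Remark 4.4).

**Theorem 1.6 (Frobenius error).** Let $p=1$ and $\Gamma=(\mu_0r)^{3/2}/\alpha^2$.

1. If $Z=0$, then $\|\hat L-L\|_F\lesssim\Gamma\,\zeta\sqrt n$.
2. If $\zeta=0$ and $\lambda=\max\{4K\sqrt n,\ \alpha n/(128\mu_0r)\}$, then $\|\hat L-L\|_F\lesssim\Gamma\,\|Z\|_F$ for every $Z$.

Part 2 removes the dimension from the guarantee of [ZLW+10]. It uses a different weight $\lambda$ and needs no knowledge of $\|Z\|_F$. We do not claim that $\Gamma$ is optimal. The sharp untruncated Frobenius error for growing $r$, or for vanishing $\alpha$ or $p$, is not determined here.

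### 1.2 Organization

Section 2 outlines the arguments and Section 3 collects the tools. Section 4 proves the lower bounds. Section 5 proves Theorems 1.4 to 1.6. Appendix A contains the random matrix estimates.

## 2 Techniques

### 2.1 Statistical lower bounds from lattice noise

Near $L$, the matrices of rank $r$ are approximated by the tangent space $T=\{UA^\top+BV^\top\}$. Locally, Problem 1.2 is therefore a regression problem whose design has column span $T$, of dimension $d\le2rn$.

Regression with oblivious outliers is governed by well-spreadness. A subspace is $m$-spread if each of its vectors keeps a constant fraction of its norm after any $m$ coordinates are deleted. Spreadness of order $d/\alpha^2$ suffices for consistent regression [dNS21]. Chen and d'Orsi [Cd22] showed that spreadness of order $\log(d)/\alpha^2$ may not suffice.

Their idea is to use two-sided geometric noise on a lattice, with an atom of mass $\alpha$ at zero. Shifting it by one lattice step costs only $O(\alpha^2)$ in Kullback–Leibler divergence, *whatever the length of the step*. Sparse lattice vectors in the column span are then hard to detect, and rescaling makes the resulting error arbitrarily large. Discrete noise also underlies the lower bound of [dLN+21].

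The space $T$ can contain a $0/1$ matrix with only $k\asymp n/(\mu r)$ ones. We construct an incoherent $L$ for which such a matrix can be added in any one of $\Omega(n)$ rows. Identifying the row takes about $\log n$ nats, and the data provide $O(kp\alpha^2)$. This gives Theorem 1.3.

### 2.2 A spreadness inequality around the tangent space

The upper bounds show that, apart from the condition on $\mu_1$, this is the only obstruction. We cannot use [dNS21], because $T$ contains matrices supported on one row and is thus far from $d/\alpha^2$-spread.

Instead we show that a *random* set of entries captures its share of the $\ell_1$ norm of every matrix near $T$. Let $H_\perp$ be the component of $H$ orthogonal to $T$, and let $\Omega_{\rm in}$ be the set of observed inliers. Lemma 5.2 gives, simultaneously for all $H$,
$$\|H_{\Omega_{\rm in}}\|_1\ \ge\ \frac{\alpha p}{4}\|H\|_1-O(\sqrt{np})\,\|H_\perp\|_*. \tag{2.1}$$

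Symmetrization and contraction reduce (2.1) to bounding $\langle G,H\rangle$ for a sparse random sign matrix $G$. We split $G$ along $T$ and $T^\perp$. The first part has entries of order $\sqrt{p\mu_0r\log(n)/n}$, which is below $\alpha p$ precisely above the threshold. The second part has operator norm $O(\sqrt{np})$. This use of contraction follows Talagrand's method for sampling subspaces of $L_1$ [Tal90, CP15].

### 2.3 Differences from earlier analyses

The proofs in [CLMW11, GWL+10, Li13, CJSC13] construct dual certificates by golfing [Gro11]. Golfing splits the sample into logarithmically many batches, while (2.1) needs no splitting.

Contraction is also used in [NW12, KLT17], where it is applied to $t\mapsto t^2$. That function is Lipschitz only on bounded sets, so a bound on the entries of $L$ enters the error. We contract a globally Lipschitz function and charge nuclear norm only to $H_\perp$, which the regularizer controls.

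## 3 Background

### 3.1 Basic notation

We write $\|M\|$, $\|M\|_*$, $\|M\|_F$ and $\|M\|_{\max}$ for the operator, nuclear, Frobenius and largest-entry norms. The $i$-th row of $M$ is $M_i$. The matrix $M_\Omega$ agrees with $M$ on $\Omega$ and is zero elsewhere. Logarithms are natural, $n\ge2$, and $\lesssim$ hides absolute constants.

### 3.2 Fano's method

Let $J$ be uniform on $[m]$, let an observation have law $P_J$, and let $P_0$ be any law. By Fano's inequality, every guess $\hat J$ based on the observation satisfies
$$\mathbb P(\hat J\ne J)\ge1-\frac{\max_iD_{\rm KL}(P_i\|P_0)+\log2}{\log m}. \tag{3.1}$$

### 3.3 The tangent space

Put $\nu=\mu_0r/n$, $P_U=UU^\top$ and $P_V=VV^\top$. Taking the trace of $P_U$ shows that $\nu\ge1/n$. By Cauchy–Schwarz, all entries of $P_U$, $P_V$ and $UV^\top$ have magnitude at most $\nu$.

Define $H_\perp=(I-P_U)H(I-P_V)$. Then $P_TH=H-H_\perp$ is the orthogonal projection of $H$ onto $T$. The decomposition $P_TH=P_UH+(I-P_U)HP_V$ is orthogonal, so
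$$\|P_T(e_ie_j^\top)\|_F^2\le2\nu,\qquad\|P_TH\|_F\le\sqrt{2\nu}\,\|H\|_1,\qquad\|P_TH\|_F^2\le2r\|H\|^2. \tag{3.2}$$
We also use the subgradient inequality for the nuclear norm [CR09]:
$$\|L+H\|_*\ge\|L\|_*+\langle UV^\top,H\rangle+\|H_\perp\|_*. \tag{3.3}$$

### 3.4 The Huber function

Write $\varphi=h_\zeta$, $\Phi=h_{2\zeta}$ and $\varphi(H)=\sum_{i,j}\varphi(H_{ij})$. Both scalar functions are even, convex and $1$-Lipschitz. For $\zeta=0$ we set $\Phi'(0)=0$.

**Lemma 3.1.** For every $\zeta\ge0$ the following hold.

1. $\Phi(x-t)-\Phi(x)\ge-\Phi'(x)t+\frac12\mathbf 1\{|x|\le\zeta\}\,\varphi(t)$.
2. If $s>0$ and $\|A\|_{\max}\le s$, then $|\langle A,H\rangle|\le s\,\varphi(H)+\zeta\|A\|_F^2/(2s)$.
3. $|t|-\zeta/2\le\varphi(t)\le|t|\le\varphi(t)+\sqrt{2\zeta\varphi(t)}$, and $\min\{t^2,\zeta^2\}\le2\zeta\varphi(t)$.

*Proof.* The case $\zeta=0$ is immediate, so let $\zeta>0$. If $|x|>\zeta$, part 1 is convexity. If $|x|\le\zeta$, then $\Phi''(x-t)\ge\varphi''(t)/2$ for almost every $t$, and we integrate twice, as in [dNS21]. Part 2 follows entrywise from $at\le\varphi(t)+\zeta a^2/2$, valid for $|a|\le1$. Part 3 is checked separately for $|t|\le\zeta$ and $|t|>\zeta$. ∎

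### 3.5 Symmetrization and contraction

We need the classical inequalities [LT91] in a form that allows a penalty term.

**Lemma 3.2.** Let $\mathcal H\subset\mathbb R^m$ be bounded, let $\pi:\mathcal H\to\mathbb R$ be bounded, and let $f$ be $1$-Lipschitz. Let $\xi_1,\dots,\xi_m$ be independent bounded random variables, and let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, independent of $\xi$. Then
$$\mathbb E\sup_{h\in\mathcal H}\Big[\sum_k(\mathbb E\xi_k-\xi_k)f(h_k)-\pi(h)\Big]\le\mathbb E\sup_{h\in\mathcal H}\Big[2\sum_k\varepsilon_k\xi_kh_k-\pi(h)\Big].$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality and symmetry, the left side is at most $\mathbb E\sup_h[\sum_k\varepsilon_k(\xi'_k-\xi_k)f(h_k)-\pi(h)]$. Split this supremum in two and give half of $\pi$ to each part. The result is $\mathbb E\sup_h[2\sum_k\varepsilon_k\xi_kf(h_k)-\pi(h)]$.

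Now condition on $\xi$ and remove $f$ one coordinate at a time. For any bounded function $a$ and any real $s$,
$$\begin{aligned}2\,\mathbb E_{\varepsilon_k}\sup_h[a(h)+\varepsilon_ksf(h_k)]&=\sup_{h,h'}\big[a(h)+a(h')+s(f(h_k)-f(h_k'))\big]\\&\le\sup_{h,h'}\big[a(h)+a(h')+|s|\,|h_k-h'_k|\big]\\&=2\,\mathbb E_{\varepsilon_k}\sup_h[a(h)+\varepsilon_ksh_k].\end{aligned}$$
The last equality holds because $h$ and $h'$ can be exchanged. ∎

## 4 Information-theoretic bounds for robust PCA

Our two lower bounds use the same family of matrices. Throughout this section $n\ge36r$.

**Hard-to-distinguish matrices.** Let $m\in(n/2,n]$ be a power of two. Form $B_0\in\mathbb R^{n\times r}$ from $r$ columns of an $m\times m$ Hadamard matrix, padded with zero rows. Then $B_0^\top B_0=mI$. For an integer $1\le k\le n/r$, let the columns of $A\in\{0,1\}^{n\times r}$ be the indicators of $r$ disjoint sets of size $k$.

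**Lemma 4.1.** If $\|E\|\le1$ and $\sigma>0$, then $\sigma(B_0+E)A^\top$ has rank $r$ and is $\frac{18n}{kr}$-incoherent.

*Proof.* Let $B=B_0+E$. Its singular values lie in $[\sqrt m-1,\sqrt m+1]$. Its entries have magnitude at most $2$, and its rows have norm at most $\sqrt r+1\le\sqrt m-1$. Hence $O=B(B^\top B)^{-1/2}$ satisfies
$$\|O\|_{\max}\le\frac2{\sqrt m}+\frac{\sqrt r+1}{\sqrt m(\sqrt m-1)}\le\frac3{\sqrt m}.$$
The matrix $\sigma BA^\top$ has rank $r$, with $P_U=OO^\top$, $P_V=AA^\top/k$ and $UV^\top=OA^\top/\sqrt k$. The three quantities in Definition 1.1 are therefore at most $18r/n$, $1/k$ and $18/(nk)$. ∎

**Noise distribution.** Let $\mathcal G$ be the law on $\mathbb Z$ with mass $\alpha\varrho^{|z|}$ at $z$, where $\varrho=(1-\alpha)/(1+\alpha)$. It is a variant of the symmetric geometric distribution of [Cd22].

**Lemma 4.2.** For $\alpha\le1/2$ and every $\sigma>0$, we have $D_{\rm KL}(\sigma\mathcal G+\sigma\,\|\,\sigma\mathcal G)\le4\alpha^2$.

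*Proof.* The divergence does not depend on $\sigma$. With $z\sim\mathcal G$, it equals
$$\log(1/\varrho)\,\mathbb E\big[|z+1|-|z|\big]=\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{2\alpha^2}{1-\alpha}\le4\alpha^2.\qquad∎$$

### 4.1 Proof of Theorem 1.3

Take $k=\lceil18n/(\mu r)\rceil$, so that $k\le19n/(\mu r)\le n/r$. Put $\sigma=2\gamma$ and
$$L^{(0)}=\sigma B_0A^\top,\qquad L^{(i)}=\sigma(B_0+e_ie_1^\top)A^\top\quad(i\in[m]).$$
By Lemma 4.1 these matrices are $\mu$-incoherent of rank $r$. Draw the entries of $N$ from $\sigma\mathcal G$, and let $P_i$ be the law of the data under $L^{(i)}$.

The matrix $L^{(i)}-L^{(0)}$ has $k$ nonzero entries. Each equals $\sigma$ and is observed with probability $p$. Lemma 4.2 gives
$$D_{\rm KL}(P_i\|P_0)\le4kp\alpha^2\le0.19\log n.$$

Let $L=L^{(J)}$ with $J$ uniform on $[m]$. Since $n\ge36$, we have $m\ge32$ and $\log m\ge\frac34\log n$. By (3.1), every guess of $J$ fails with probability at least $1-0.26-0.2>1/2$. Distinct candidates are at distance $\sigma=2\gamma$ in $\|\cdot\|_{\max}$, so an estimate with error below $\gamma$ identifies $J$. ∎

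### 4.2 Optimality of the error rates

**Theorem 4.3.** Let $\zeta>0$ and $\alpha\le1/2$. There exist a distribution over $36$-incoherent matrices of rank $r$ and a noise distribution as in Problem 1.2 such that every estimator satisfies, with probability at least $1/8$,
$$\frac1{n^2}\|\hat L-L\|_1\ge\frac{\zeta}{128\alpha}\sqrt{\frac r{np}}.$$

*Proof.* We use Assouad's argument. Let the noise be centered Gaussian with standard deviation $s=\zeta/(2\alpha)$. It is admissible because a standard Gaussian lies in $[-x,x]$ with probability at least $x/2$ for $x\le1$.

Take $k=\lfloor n/r\rfloor$ and $t=s/\sqrt{kp}$. For $\omega$ uniform on $\{0,1\}^{m\times r}$ and padded with zero rows, put $L_\omega=t(nB_0+\omega)A^\top$. Lemma 4.1 with $E=\omega/n$ shows that $L_\omega$ is $36$-incoherent.

Flipping one bit of $\omega$ changes the law of the data by divergence $kpt^2/(2s^2)=1/2$. By Pinsker's inequality, every guess of that bit fails with probability at least $1/4$. Let $L_{\hat\omega}$ be the candidate closest to $\hat L$ in $\|\cdot\|_1$. The Hamming distance $D$ between $\hat\omega$ and $\omega$ satisfies $D\le mr$ and $\mathbb ED\ge mr/4$. Thus $D\ge mr/8$ with probability at least $1/8$. On that event,
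$$\|\hat L-L_\omega\|_1\ge\tfrac12ktD\ge n^2t/64.$$
Since $t\ge s\sqrt{r/(np)}$, the claim follows. ∎

**Remark 4.4.** The factor $1/(\alpha p)$ in Theorem 1.5(2) is also necessary. Let $N_{ij}$ be zero with probability $\alpha$ and uniform on $[-M,M]$ otherwise. Compare the signal $L$ with $Z=0$ to the signal $2L$ with $Z_{ij}=-L_{ij}\mathbf 1\{N_{ij}=0\}$. As $M\to\infty$, the total variation distance between the two data laws tends to zero. An estimator that returns $L$ in the first case errs by $\|L\|_1$ in the second, although $\mathbb E\|Z_\Omega\|_1=\alpha p\|L\|_1$.

## 5 Algorithmic guarantees above the threshold

Put $q=\alpha p$ and $\lambda_0=K\sqrt{np}$. Throughout this section we assume
$$\alpha^2p\ge C_*\nu\log n, \tag{5.1}$$
where $K\ge1$ and $C_*\ge6$ are the absolute constants of Lemma A.3. In particular $q\ge4/n$, $np\ge\log n$ and $\nu\le1/2$. All our upper bounds rest on the following statement.

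**Theorem 5.1.** With probability at least $1-n^{-10}$, the following holds for every $Z$ and every $\lambda$ with
$$4\lambda_0\le\lambda\le\frac q{32\|UV^\top\|_{\max}}. \tag{5.2}$$
If $\hat L$ solves (1.1) for $Y=L+N+Z$, then $H=\hat L-L$ satisfies
$$\frac q{32}\varphi(H)+\frac\lambda2\|H_\perp\|_*\le2\|Z_\Omega\|_1+\frac{18\,\zeta r\lambda^2}q. \tag{5.3}$$

### 5.1 Spreadness on a random set of entries

**Lemma 5.2.** Fix $\zeta\ge0$. Let the variables $\xi_{ij}\in[-1,1]$ be independent, with $\mathbb E\xi_{ij}\ge q$ and $\mathbb E\xi_{ij}^2\le p$. With probability at least $1-4n^{-14}$, every $H\in\mathbb R^{n\times n}$ satisfies
$$\sum_{i,j}\xi_{ij}\varphi(H_{ij})\ge\frac q4\varphi(H)-2\lambda_0\|H_\perp\|_*-\frac{17\,\zeta r\lambda_0^2}q.$$

*Proof.* **Bounded matrices.** Fix $R>0$. Set $\pi(0)=0$ and, for $H\ne0$,
$$\pi(H)=\frac q4\varphi(H)+2\lambda_0\|H_\perp\|_*+\frac{16\,\zeta r\lambda_0^2}q.$$
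Define the nonnegative random variable
$$S=\sup_{\|H\|_1\le R}\Big[\sum_{i,j}(\mathbb E\xi_{ij}-\xi_{ij})\varphi(H_{ij})-\pi(H)\Big].$$
Let $G_{ij}=\varepsilon_{ij}\xi_{ij}$ with independent uniform signs $\varepsilon_{ij}$. Lemma 3.2 gives
$$\mathbb ES\le\mathbb E\sup_{\|H\|_1\le R}\big[2\langle G,H\rangle-\pi(H)\big]. \tag{5.4}$$

By Lemma A.3 and (3.2), with probability at least $1-n^{-20}$,
$$\|G\|\le\lambda_0,\qquad\|P_TG\|_{\max}\le q/16,\qquad\|P_TG\|_F^2\le2r\lambda_0^2.$$
On this event, Lemma 3.1(2) with $s=q/4$ shows that every $H$ satisfies
$$2\langle G,H\rangle=\langle2P_TG,H\rangle+2\langle G,H_\perp\rangle\le\pi(H).$$
So the supremum in (5.4) is zero on this event, and it never exceeds $2R$. Hence $\mathbb ES\le2Rn^{-20}$. By Markov's inequality, with probability at least $1-2n^{-14}$,
$$\sum_{i,j}\xi_{ij}\varphi(H_{ij})\ge q\,\varphi(H)-\pi(H)-Rn^{-6}\qquad\text{whenever }\|H\|_1\le R. \tag{5.5}$$

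**The case $\zeta=0$.** Apply (5.5) with $R=1$ to matrices with $\|H\|_1=1$, and use $n^{-6}\le q/4$. By homogeneity, every $H$ satisfies
$$\sum_{i,j}\xi_{ij}|H_{ij}|\ge\frac q2\|H\|_1-2\lambda_0\|H_\perp\|_*. \tag{5.6}$$

**The case $\zeta>0$.** Assume that (5.6) holds and that (5.5) holds with $R=\zeta n^3$. If $\|H\|_1\le R$, the claim follows from (5.5), because $Rn^{-6}\le\zeta r\lambda_0^2/q$.

If $\|H\|_1>R$, replace $|H_{ij}|$ by $\varphi(H_{ij})$ on the left of (5.6). By Lemma 3.1(3), this changes the sum by at most $\zeta n^2/2\le\|H\|_1/(2n)\le q\|H\|_1/4$. The claim follows since $\|H\|_1\ge\varphi(H)$. ∎

### 5.2 Proof of Theorem 5.1

**Growth of the loss.** Define
$$F(H)=\sum_{(i,j)\in\Omega}\big[\Phi(N_{ij}-H_{ij})-\Phi(N_{ij})\big].$$
On $\Omega$ put $W_{ij}=\Phi'(N_{ij})$ and $\xi_{ij}=\mathbf 1\{|N_{ij}|\le\zeta\}$. Set both to zero outside $\Omega$. By Lemma 3.1(1),
$$F(H)\ge-\langle W,H\rangle+\frac12\sum_{i,j}\xi_{ij}\varphi(H_{ij}).$$

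The entries of $W$ are independent, symmetric and bounded by one, and their second moments are at most $p$. Apply Lemma A.3, (3.2), and Lemma 3.1(2) with $s=q/16$. With probability at least $1-n^{-20}$, every $H$ satisfies
$$\langle W,H\rangle=\langle P_TW,H\rangle+\langle W,H_\perp\rangle\le\frac q{16}\varphi(H)+\frac{16\,\zeta r\lambda_0^2}q+\lambda_0\|H_\perp\|_*.$$
The variables $\xi_{ij}$ satisfy the hypotheses of Lemma 5.2. So, with probability at least $1-n^{-10}$,
$$F(H)\ge\frac q{16}\varphi(H)-2\lambda_0\|H_\perp\|_*-\frac{25\,\zeta r\lambda_0^2}q\qquad\text{for all }H. \tag{5.7}$$

**Putting things together.** The rest of the proof is deterministic given (5.7). Compare the objective values of $\hat L=L+H$ and $L$. Since $\Phi$ is $1$-Lipschitz,
$$F(H)+\lambda\big(\|L+H\|_*-\|L\|_*\big)\le2\|Z_\Omega\|_1.$$
By (5.2), Lemma 3.1(2) applies to $\lambda UV^\top$ with $s=q/32$. Together with (3.3), it gives
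$$\lambda\big(\|L+H\|_*-\|L\|_*\big)\ge\lambda\|H_\perp\|_*-\frac q{32}\varphi(H)-\frac{16\,\zeta r\lambda^2}q.$$
Combining these two inequalities with (5.7) and $\lambda_0\le\lambda/4$ yields (5.3). ∎

### 5.3 Exact recovery and optimal error

Take $C=\max\{C_*,(128K)^2\}$. Then (1.2) implies (5.1). It also implies that $\lambda=4\lambda_0$ satisfies (5.2), since $\|UV^\top\|_{\max}\le\sqrt{\mu_1r}/n$.

*Proof of Theorem 1.4.* For $\zeta=0$ and $Z=0$, inequality (5.3) gives $H=0$.

For adversarial values, let $\xi_{ij}$ be $1$ on observed clean entries, $-1$ on observed corrupted entries, and $0$ elsewhere. Then $\mathbb E\xi_{ij}\ge q$ and $\mathbb E\xi_{ij}^2=p$. Whatever values the adversary picks, $F(H)\ge\sum_{i,j}\xi_{ij}|H_{ij}|$. Lemma 5.2 thus gives (5.7), and (5.3) follows as before. ∎

*Proof of Theorem 1.5.* Part 2 is (5.3) with $\zeta=0$. For part 1, (5.3) gives
$$\varphi(H)\lesssim\frac{\zeta rn}{\alpha^2p}=\zeta\theta^2n^2,\qquad\text{where }\theta=\frac1\alpha\sqrt{\frac r{np}}\le1.$$
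The truncated bound follows from Lemma 3.1(3). The same lemma and Cauchy–Schwarz give
$$\|H\|_1\le\varphi(H)+n\sqrt{2\zeta\varphi(H)}\lesssim\zeta\theta n^2.\qquad∎$$

### 5.4 Frobenius error

Here $p=1$, so $q=\alpha$. An $\ell_1$ bound does not prevent the error from concentrating in a few rows or columns. The next lemma controls each row by comparing $\hat L$ with a matrix in which that row is rebuilt from the others.

**Lemma 5.3.** Let $\zeta=0$ and $0<\lambda\le\alpha/(128\nu)$, and assume (5.7). Then $H=\hat L-L$ satisfies
$$\|H\|_F\lesssim\frac{\sqrt{\nu n}}\alpha\big(\nu\|H\|_1+\|H_\perp\|_F+\|Z\|_F\big).$$

*Proof.* Write $P=P_U$ and fix a row $i$. Decompose $H_i=g+v+b$, where $g$, $v$ and $b$ are the $i$-th rows of $PH$, $(I-P)HP_V$ and $H_\perp$. Since $\|P\|_{\max}\le\nu$, we have $\|g\|_1\le\nu\|H\|_1$.

**Rebuilding the row.** Let $c_i=0$ and $c_k=P_{ik}/(1-P_{ii})$ for $k\ne i$. From $PL=L$ and $P_{ii}\le\nu\le1/2$ we get
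$$L_i=\sum_kc_kL_k,\qquad\|c\|_2^2=\frac{P_{ii}}{1-P_{ii}}\le2\nu,\qquad\|c\|_\infty\le2\nu.$$
Let $X$ be $\hat L$ with row $i$ replaced by $\sum_kc_k\hat L_k=L_i+h$, where $h=\sum_kc_kH_k$. Then
$$\|h\|_1\le2\nu\|H\|_1,\qquad H_i-h=\frac{v+b}{1-P_{ii}}.$$

Let $U'\Sigma'V'^\top$ be a compact singular value decomposition of $X$. The vector $e_i-c$ is orthogonal to the columns of $X$, so $\|U'^\top e_i\|_2=\|U'^\top c\|_2\le\sqrt{2\nu}$. Therefore
$$\|\hat L\|_*\ge\langle U'V'^\top,\hat L\rangle\ge\|X\|_*-2\sqrt{2\nu}\,\big(\|v\|_2+\|b\|_2\big).$$

**Comparing the losses.** Put $F_i(x)=\|N_i-x\|_1-\|N_i\|_1$. The objective at $\hat L$ is at most the objective at $X$, and $2\lambda\sqrt{2\nu}\le\alpha/(32\sqrt\nu)$. Hence
$$F_i(H_i)\le2\|Z_i\|_1+\|h\|_1+\frac\alpha{32\sqrt\nu}\big(\|v\|_2+\|b\|_2\big). \tag{5.8}$$

The matrix whose only nonzero row is $v$, in position $i$, belongs to $T$. So (5.7) gives $F_i(v)\ge\alpha\|v\|_1/16$. As $v$ lies in the span of $V$, we have $\|v\|_\infty\le\sqrt\nu\|v\|_2$ and thus $\|v\|_1\ge\|v\|_2/\sqrt\nu$. Consequently
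$$F_i(H_i)\ge\frac\alpha{16\sqrt\nu}\|v\|_2-\|g\|_1-\|b\|_1. \tag{5.9}$$

Combining (5.8) and (5.9) with $1/\nu\le n$, we obtain
$$\frac\alpha{32\sqrt\nu}\|v\|_2\le3\nu\|H\|_1+2\sqrt n\,\|b\|_2+2\sqrt n\,\|Z_i\|_2.$$
Taking the $\ell_2$ norm over $i$ bounds $\|(I-P_U)HP_V\|_F$ as claimed. The same argument applied to columns bounds $\|P_UH(I-P_V)\|_F$. The remaining two blocks of $H$ are $H_\perp$ and $P_UHP_V$, and
$$\|P_UHP_V\|_F\le\sum_{i,j}|H_{ij}|\,\|P_Ue_i\|_2\|P_Ve_j\|_2\le\nu\|H\|_1.$$
Since $\sqrt{\nu n}/\alpha\ge1$, the lemma follows. ∎

*Proof of Theorem 1.6.* For part 1, write $H=H'+H''$, where $H'$ keeps the entries of magnitude at most $\zeta$. Then $\|H'\|_F^2\le2\zeta\varphi(H)$ and $\|H''\|_1\le2\varphi(H)$. By (3.2) and (5.3),
$$\|H\|_F\le\|H'\|_F+\sqrt{2\nu}\,\|H''\|_1+\|H_\perp\|_*\lesssim\zeta\sqrt n\Big(\frac{\sqrt r}\alpha+\frac{r\sqrt{\mu_0r}}{\alpha^2}+\frac r\alpha\Big)\lesssim\Gamma\zeta\sqrt n.$$

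For part 2, the weight $\lambda=\max\{4\lambda_0,\alpha/(128\nu)\}$ satisfies (5.2), because $\|UV^\top\|_{\max}\le\nu$. Using $\|Z\|_1\le n\|Z\|_F$ in (5.3) gives
$$\|H\|_1\le\frac{64n}\alpha\|Z\|_F,\qquad\|H_\perp\|_*\le\frac{4n}\lambda\|Z\|_F\le\frac{512\,\mu_0r}\alpha\|Z\|_F.$$
If $\lambda=\alpha/(128\nu)$, Lemma 5.3 now gives $\|H\|_F\lesssim\Gamma\|Z\|_F$. Otherwise $\alpha/(128\nu)<4K\sqrt n$, so $\sqrt n\lesssim\mu_0r/\alpha$. In that case (3.2) gives
$$\|H\|_F\le\sqrt{2\nu}\,\|H\|_1+\|H_\perp\|_*\lesssim\frac{\sqrt{\mu_0rn}+\mu_0r}\alpha\|Z\|_F\lesssim\Gamma\|Z\|_F.\qquad∎$$

## A Concentration bounds

In this appendix, $G$ is an $n\times n$ matrix with independent, symmetrically distributed entries satisfying $|G_{ij}|\le1$ and $\mathbb EG_{ij}^2\le p$.

**Theorem A.1** ([BvH16, Corollary 3.12], applied to the symmetric dilation of $G$). There is an absolute constant $c>0$ such that, for all $t\ge0$,
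$$\mathbb P\big(\|G\|\ge3\sqrt{np}+t\big)\le2ne^{-ct^2}.$$

**Theorem A.2 (Bernstein's inequality).** Let $X_k$ be independent centered random variables with $|X_k|\le b$ and $\sum_k\mathbb EX_k^2\le v$. Then, for all $s>0$,
$$\mathbb P\Big(\Big|\sum_kX_k\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2v+2bs/3}\Big).$$

**Lemma A.3.** There are absolute constants $K\ge1$ and $C_*\ge6$ such that, under (5.1), with probability at least $1-n^{-20}$,
$$\|G\|\le K\sqrt{np}\qquad\text{and}\qquad\|P_TG\|_{\max}\le\alpha p/16.$$

*Proof.* Condition (5.1) implies $np\ge\log n$. For $K$ large, Theorem A.1 shows that the first bound fails with probability at most $n^{-20}/2$.

For the second bound, write $(P_TG)_{ij}=\langle G,M\rangle$ with $M=P_T(e_ie_j^\top)$. By (3.2), we have $\|M\|_F^2\le2\nu$ and $|M_{kl}|=|\langle M,P_T(e_ke_l^\top)\rangle|\le2\nu$. Theorem A.2 with $v=2\nu p$, $b=2\nu$ and $s=\alpha p/16$ gives
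$$\mathbb P\big(|(P_TG)_{ij}|\ge s\big)\le2\exp\Big(-\frac{\alpha^2p}{1536\,\nu}\Big)\le2n^{-C_*/1536}.$$
For $C_*$ large, a union bound over the $n^2$ entries completes the proof. ∎
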